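# Sharp sub-optimality bounds of orders one to four for certainty equivalent policies in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certainty equivalent policy for a partially observed system evaluates an optimal state feedback at an estimate of the state. Bozkurt, Mahajan, Nayyar, and Ouyang bounded its sub-optimality by a quantity that is at best linear in the estimation error. We improve their theorem in two ways. First, under the same assumptions, we prove a smaller bound, which is the exact worst case for all concave moduli of continuity that vanish at zero. Second, for smooth systems with regular transition densities, we improve the order. If the error has size $\sigma$ in a conditional moment higher than two, the sub-optimality is $O(\sigma^2)$ for every sensor, estimator, and action space. Under margin conditions, it is $O(\sigma^3)$ for the conditional mean with finitely many actions, and $O(\sigma^4)$ for additive zero-mean observation noise. Each order is attained. For smooth systems driven by Gaussian noise, the margin conditions hold for almost every linear action cost.

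## I. Introduction

A controller that sees its plant through an imperfect sensor faces a partially observable Markov decision process (POMDP). Such a problem has a dynamic program on the space of beliefs [2], but solving it is PSPACE-hard [3]. A common alternative is to solve the fully observed problem and feed a state estimate into its solution. This *certainty equivalent* policy is optimal for linear quadratic Gaussian systems when the estimate is the conditional mean. In general it is not optimal, in part because it ignores the *dual effect* of actions on future information [4]. The resulting loss can grow linearly with the horizon even for a scalar linear plant [5].

The closest earlier work is that of Bozkurt, Mahajan, Nayyar, and Ouyang [1]. Using approximate information states [6], they bound the loss for arbitrary estimators and state abstractions. Their bound applies concave functions to the estimation error, so it cannot decay faster than linearly. We determine how far it can be improved, both under their assumptions and for more regular models.

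Our contributions are the following.

- Under the assumptions of [1], we give a bound that involves the estimation error only along the certainty equivalent policy and does not need a Lipschitz value function (Theorem 1). It is the exact worst case whenever the moduli vanish at zero (Theorem 2).
- For smooth models with regular transition densities, an error of size $\sigma$ in the $p$-th conditional moment costs order $\sigma^p$, $\sigma^2\log(1/\sigma)$, or $\sigma^2$, according as $p<2$, $p=2$, or $p>2$ (Theorem 3). No convexity or margin condition is needed, and the optimal feedback may be discontinuous.
- Under margin conditions, we obtain order $\sigma^3$ in the presence of arbitrary dual effects (Theorem 4), and order $\sigma^4$ for additive observation noise (Theorem 5). Examples show that none of these orders can be improved.

Higher-order bounds are known for related questions. The loss is quadratic in the *parameter* error for linear quadratic control [7]. Fourth-order bounds hold for *fully observed* systems as the process noise vanishes [8], [9], and [10] studies separated designs when both noises are small. In our setting the process noise is fixed, and the benchmark is the best history-dependent policy.

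We use several known ideas. The fully observed value is a classical lower bound for the POMDP value [2], [11], and our telescoping identities are forms of the performance difference lemma [12]. Margin conditions come from the analysis of plug-in rules in classification and reinforcement learning [13]–[15]. Semiconcavity of value functions is standard [16], as is the use of linear perturbations to make second-order conditions generic [17].

Sec. II states the results, Sec. III gives examples, Sec. IV contains the proofs, and Sec. V concludes.

*Notation.* Random variables are uppercase and their realizations lowercase. We write $|\cdot|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $d_{\rm Was}$ for the Wasserstein-1 distance. A *modulus* is a concave non-decreasing function $\omega:[0,\infty)\to[0,\infty)$, with $\omega(\infty):=\sup\omega$. The second difference of a function $u$ is
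$$D_vu(x)=u(x+v)+u(x-v)-2u(x).$$

## II. System model and the main results

Consider a POMDP with horizon $T$ and Polish state, observation, and action spaces $\mathcal S,\mathcal Y,\mathcal A$. The law of $(S_1,Y_1)$ is given, and $(S_{t+1},Y_{t+1})$ is drawn from a kernel $P_t(\cdot\mid S_t,A_t)$. The costs $c_t(s,a)$ are bounded and measurable.

A policy $\mu$ maps histories $h_t=(y_{1:t},a_{1:t-1})$ to actions. Conditioning on $h_t$ refers to a fixed version of the filter, which does not depend on the policy. Let
$$W^\mu_t(h_t)=\mathbb E^\mu\Big[\sum_{\tau=t}^Tc_\tau(S_\tau,A_\tau)\,\Big|\,h_t\Big],\qquad J(\mu)=\mathbb E[W_1^\mu(H_1)].$$

### A. Certainty equivalent policies

We follow the construction in [1]. Let $\phi$ be a measurable map from $\mathcal S$ to a complete separable metric space $(\tilde{\mathcal S},d)$. Let $P^\phi_t(\cdot\mid s,a)$ be the law of $\phi(S_{t+1})$ given $(s,a)$. Given kernels $\lambda^c(\cdot\mid z)$ and $\lambda^P(\cdot\mid z)$ concentrated on $\phi^{-1}(z)$, the abstract MDP has costs and dynamics
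$$\tilde c_t(z,a)=\int c_t(s,a)\,\lambda^c(ds\mid z),\qquad \tilde P_t(\cdot\mid z,a)=\int P_t^\phi(\cdot\mid s,a)\,\lambda^P(ds\mid z).$$
Its dynamic program is $V_{T+1}=0$ and
$$Q_t(z,a)=\tilde c_t(z,a)+\int V_{t+1}\,d\tilde P_t(\cdot\mid z,a),\qquad V_t(z)=\inf_aQ_t(z,a).$$
When $\phi$ is the identity, this is the fully observed problem. Write $\Delta_t(z,a)=Q_t(z,a)-V_t(z)\ge0$.

**Assumption 1.** Each $V_t$ is measurable, and the infimum is attained by a measurable map $\pi_t:\tilde{\mathcal S}\to\mathcal A$.

Let $\mathcal E_t$ be any measurable estimator with values in $\tilde{\mathcal S}$, and put $Z_t=\mathcal E_t(H_t)$. The certainty equivalent policy is $\mu^{\mathcal E}_t(h_t)=\pi_t(\mathcal E_t(h_t))$. We study
$$\mathrm{Gap}_t(h_t)=W_t^{\mu^{\mathcal E}}(h_t)-\inf_\mu W^\mu_t(h_t),\qquad \mathrm{Gap}=J(\mu^{\mathcal E})-\inf_\mu J(\mu).$$

### B. The exact first-order bound

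**Assumption 2.** There are moduli $F^c_t,F^P_t$ such that, for all $s,s',a$,
$$|c_t(s,a)-c_t(s',a)|\le F^c_t\big(d(\phi(s),\phi(s'))\big),$$
$$d_{\rm Was}\big(P_t^\phi(\cdot\mid s,a),P_t^\phi(\cdot\mid s',a)\big)\le F^P_t\big(d(\phi(s),\phi(s'))\big).$$
Moreover, $\eta_t(h_t):=\mathbb E[d(\phi(S_t),Z_t)\mid h_t]$ is finite.

Define
$$\varepsilon_t(h_t)=F_t^c(\eta_t(h_t)),\qquad \delta_t(h_t,a)=F^P_t(\eta_t(h_t))+\mathbb E[\eta_{t+1}(H_{t+1})\mid h_t,a].$$
In its strongest form, [1, Theorem 2] gives $\mathrm{Gap}_t\le2\alpha_t$ for any measurable functions with $\alpha_T\ge\varepsilon_T$ and
$$\alpha_t(h_t)\ge\varepsilon_t(h_t)+\sup_a\big\{\mathrm{Lip}(V_{t+1})\,\delta_t(h_t,a)+\mathbb E[\alpha_{t+1}(H_{t+1})\mid h_t,a]\big\}.\tag{1}$$

Let $\omega_t$ be any modulus with $|V_t(z)-V_t(z')|\le\omega_t(d(z,z'))$. Set $\omega_{T+1}=0$, $F_T^P=0$, and
$$G_t=F^c_t+\omega_{t+1}\circ F^P_t.$$

**Theorem 1.** *Under Assumptions 1 and 2, $\mathrm{Gap}_t(h_t)\le\gamma^+_t(h_t)+\gamma^-_t(h_t)$, where*
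$$\gamma^+_t(h_t)=\mathbb E^{\mu^{\mathcal E}}\Big[\sum_{\tau=t}^T\varepsilon_\tau(H_\tau)+\sum_{\tau=t}^{T-1}\omega_{\tau+1}\big(\delta_\tau(H_\tau,A_\tau)\big)\,\Big|\,h_t\Big],$$
$$\gamma_t^-(h_t)=G_t(\eta_t(h_t))+\sum_{\tau=t+1}^TG_\tau(0).$$
*The recursive choice $\omega_t=G_t$ is always admissible.*

**Remark 1.** If the $V_t$ are Lipschitz, take $\omega_t(x)=\mathrm{Lip}(V_t)x$. Backward induction in (1) gives $\gamma_t^+\le\alpha_t$ and $\gamma_t^-\le\alpha_t$, so Theorem 1 implies the bound of [1]. Unlike $\alpha_t$, the term $\gamma^+_t$ has no supremum over actions, and $\gamma^-_t$ contains no future estimation errors. Theorem 1 also remains informative when $\mathrm{Lip}(V_t)=\infty$, as can happen for Hölder continuous costs.

**Theorem 2.** *Fix moduli $F^c_t,F^P_t$ that vanish at zero and numbers $\bar\eta_t\ge0$. Let $\omega_t=G_t$ and $\bar\delta_t=F^P_t(\bar\eta_t)+\bar\eta_{t+1}$. Over all models, estimators, and optimal feedbacks satisfying Assumptions 1 and 2 with $\eta_t(\cdot)\le\bar\eta_t$, the maximum of $\mathrm{Gap}_1(h_1)$ equals*
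$$\omega_1(\bar\eta_1)+\sum_{t=1}^TF^c_t(\bar\eta_t)+\sum_{t=1}^{T-1}\omega_{t+1}(\bar\delta_t).\tag{2}$$

**Remark 2.** For linear moduli, write $\omega_t(x)=L_tx$. Then (2) equals $2\sum_tL_t\bar\eta_t$. On the model that attains it, the bound of [1] is $2L_1\bar\eta_1+4\sum_{t\ge2}L_t\bar\eta_t$.

### C. A second-order bound

By Theorem 2, a better order requires more structure. For the rest of this section, $\mathcal S=\mathbb R^n$ and $\phi$ is the identity.

Suppose that $S_{t+1}$ has a density $\rho_t(\cdot\mid s,a)$ given $(S_t,A_t)=(s,a)$. We write $\rho_0(\cdot\mid s,a)$ for the density of $S_1$, which does not depend on $(s,a)$.

**Assumption 3.** There are constants $L,K,B$ with the following properties. Each $Q_t(\cdot,a)$ has a gradient that is bounded by $L$ and is $K$-Lipschitz. Each density $\rho=\rho_t(\cdot\mid s,a)$, $0\le t<T$, satisfies
$$\int|\rho(x+v)-\rho(x)|\,dx\le B|v|\quad\text{for all }v\in\mathbb R^n.\tag{3}$$

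Gaussian densities and uniform densities on boxes satisfy (3). The value function $V_t$ may have kinks. Sec. III-A derives Assumption 3 from conditions on the cost and dynamics.

**Assumption 4.** For some $p\ge1$ and $\sigma\in(0,\tfrac12]$, we have $\mathbb E[|S_t-Z_t|^p\mid h_t]\le\sigma^p$ for all $t$ and $h_t$.

Let $b=\sup_{t,h_t}|\mathbb E[S_t\mid h_t]-\mathcal E_t(h_t)|$ be the bias of the estimator. Define
$$\psi_p(\sigma)=\sigma^2\sum_{k=0}^{\lceil\log_2(1/\sigma)\rceil-1}2^{(2-p)k}\ \asymp\ \begin{cases}\sigma^p,&1\le p<2,\\ \sigma^2\log(1/\sigma),&p=2,\\ \sigma^2,&p>2,\end{cases}$$
$$\beta=64\,n^{3/2}(K+LB)\,\psi_p(\sigma)+2L\sigma^p,\qquad \Lambda_t=2Lb+K\sigma^2+(T-t)\beta.$$

**Theorem 3.** *Under Assumptions 1, 3, and 4,*
$$\mathrm{Gap}\le T\beta.$$
*If $p\ge2$, then also $\mathrm{Gap}_t(h_t)\le\Lambda_t$ for every history.*

Thus, for $p>2$, every estimator has expected loss $O(\sigma^2)$. The conditional mean has loss $O(\sigma^2)$ from every history.

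### D. Third- and fourth-order bounds

For a finite action space with at least two elements, let $m_t(s)=\min_{a\ne\pi_t(s)}\Delta_t(s,a)$.

**Assumption 5.** The action space is finite, and $\mathbb P^\mu(m_t(S_t)\le x)\le Mx$ for all $x>0$, all $t$, and all policies $\mu$.

**Theorem 4.** *Under Assumptions 1 and 3–5 with $p\ge2$,*
$$\mathrm{Gap}\le2M\sum_{t=1}^T\Lambda_t(\Lambda_t+4L\sigma).$$
*In particular, $\mathrm{Gap}=O(\sigma^3)$ if $p>2$ and $b=O(\sigma^2)$.*

The sensor in Theorem 4 may depend on the state and action in any way consistent with Assumption 4.

For additive noise we gain another order and can allow infinite action spaces. Suppose that the metric $d_{\mathcal A}$ on $\mathcal A$ is at most one, and define
$$\Gamma_t(y,\lambda)=\sup_a\big\{\lambda\,d_{\mathcal A}(a,\pi_t(y))-\Delta_t(y,a)\big\}\ge0.$$
This is the most that can be gained at $y$ if departures from $\pi_t(y)$ are rewarded at rate $\lambda$. It is a Lipschitz function of $(y,\pi_t(y))$, hence measurable. For finitely many actions with the discrete metric, it equals $(\lambda-m_t(y))_+$.

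**Assumption 6.** There are a constant $C_0$ and measurable maps $x_t:\mathbb R^n\to\mathbb R^n$, with $x_0=0$, such that the following hold for all $t,s,a,a'$. Write $w(y)=e^{-|y-x_t(s)|}$.

(a) The map $\nabla Q_t(\cdot,a)-\nabla Q_t(\cdot,a')$ has supremum norm and Lipschitz constant at most $C_0d_{\mathcal A}(a,a')$.

(b) For $\rho=\rho_t(\cdot\mid s,a)$, the function $\rho^{1/3}$ is continuously differentiable, and
$$\rho\le C_0w,\qquad|\nabla\rho^{1/3}|^3\le C_0w,\qquad|\rho-\rho_t(\cdot\mid s,a')|\le C_0\,d_{\mathcal A}(a,a')\,w.$$

(c) $\mathbb E^\mu e^{|x_t(S_t)|}\le C_0$ for every policy $\mu$.

(d) $\int\Gamma_t(y,\lambda)e^{-|y|}dy\le C_0\lambda^2$ for all $\lambda>0$.

Part (d) is the margin condition. It holds, for example, if $\Delta_t(y,a)\ge\kappa\, d_{\mathcal A}(a,\pi_t(y))^2$ for some $\kappa>0$, because then $\Gamma_t\le\lambda^2/(4\kappa)$.

**Theorem 5.** *Suppose Assumptions 1, 3, and 6 hold. Let $Y_t=S_t+N_t$, where $N_t$ is independent of $(S_{1:t},Y_{1:t-1},A_{1:t-1})$. Suppose that $\mathbb EN_t=0$ and $\mathbb Ee^{|N_t|/\sigma}\le3$ for some $\sigma\in(0,\frac12]$. Then the estimator $\mathcal E_t(h_t)=y_t$ gives*
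$$\mathrm{Gap}\le C\sigma^4,$$
*where $C$ depends only on $n,T,L,K,B,C_0$.*

**Remark 3.** The policy in Theorem 5 has no memory. In this setting, filtering and probing together can therefore save only $O(\sigma^4)$.

## III. Illustrative examples

The first example verifies the assumptions for a broad class of systems. The others show that Theorems 2–5 are sharp.

### A. Nonlinear systems with bounded observation noise

*1) System model.* Let $S_1=\Xi_0$ and $S_{t+1}=f_t(S_t,A_t)+\Xi_t$, where the $\Xi_t$ are independent nondegenerate Gaussian vectors. Let $\mathcal A\subset[0,1]^{n_a}$ be compact, possibly finite, with the sup-norm metric. The cost is
$$c_t(s,a)=\ell_t(s,a)+\theta_t^\top a.$$
On $\mathbb R^n\times[0,1]^{n_a}$, assume that $\ell_t$ is bounded and that $f_t,\ell_t$ have bounded continuous derivatives of orders one to three. No convexity is assumed.

**Proposition 1.** *Assumptions 1, 3, and 6(a)–(c) hold for every $\theta=(\theta_1,\dots,\theta_T)$. For Lebesgue-almost every $\theta$, Assumption 6(d) also holds, and so does Assumption 5 when $\mathcal A$ is finite. The constants may depend on $\theta$, but not on the sensor.*

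*2) Certainty equivalent policy.* Consider any sensor with $|Y_t-S_t|\le r\le\frac14$. The estimate $Y_t$ satisfies Assumption 4 with $p=3$ and $\sigma=r$. The conditional mean lies within $r$ of $Y_t$, so it satisfies Assumption 4 with $p=3$ and $\sigma=2r$, and it has $b=0$.

*3) Sub-optimality bound.* The bound of [1] is $O(r)$. Theorems 3–5 give the following.

| Estimate | Further condition | Values of $\theta$ | Gap |
|---|---|---|---|
| $Y_t$ | none | all | $O(r^2)$ |
| $\mathbb E[S_t\mid H_t]$ | finite $\mathcal A$ | almost all | $O(r^3)$ |
| $Y_t$ | independent zero-mean noise | almost all | $O(r^4)$ |

### B. A biased sensor

*1) System model.* Take the data of Theorem 2, with $\bar\delta_T=0$. Expression (2) evaluates each $F_t^c$ at finitely many points. We may therefore truncate $F^c_t$ at a large constant and assume that it is bounded.

Let $\mathcal S=\mathbb R$, $\mathcal A=\{0,1\}$, $S_1=-\bar\eta_1$, and $Y_t=S_t+\bar\eta_t$, with no abstraction. In state $s$:

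- action $0$ costs $F^c_t(|s|)$ and leads to $F^P_t(|s|)-\bar\delta_t$;
- action $1$ costs $-F^c_t(|s|)-\omega_{t+1}(\bar\delta_t)$ and leads to $F_t^P(|s|)$.

Moduli are subadditive, so Assumption 2 holds.

*2) Certainty equivalent policy.* Put $v_t=-\sum_{\tau=t}^{T-1}\omega_{\tau+1}(\bar\delta_\tau)$. We claim that $V_t(s)=v_t-\omega_t(|s|)$. This holds at time $T+1$. If it holds at time $t+1$, then $Q_t(s,1)=v_t-\omega_t(|s|)$, and subadditivity gives
$$Q_t(s,0)=F_t^c(|s|)+v_{t+1}-\omega_{t+1}\big(|F^P_t(|s|)-\bar\delta_t|\big)\ge Q_t(s,1).$$
This proves the claim. Equality holds at $s=0$, so we may take $\pi_t(0)=0$. Let $Z_t=Y_t$, whose error is $\bar\eta_t$.

*3) Sub-optimality.* By induction, the certainty equivalent policy has $S_t=-\bar\eta_t$ and $Z_t=0$ at all times. It pays $\sum_tF^c_t(\bar\eta_t)$. An optimal controller subtracts the bias and pays $V_1(-\bar\eta_1)=v_1-\omega_1(\bar\eta_1)$. The difference is (2).

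### C. Outliers and a sensing action

Here and in Sec. III-D, $\chi$ is a smooth compactly supported function with $\chi(s)=s$ on $[-1,1]$.

*1) System model.* Let $T=2$ and $\mathcal A=\{-1,1\}$. Let $S_1,S_2$ be independent and uniform on $[-1,1]$, with $Y_1=S_1$ and $c_2(s,a)=a\chi(s)$. Put
$$q(s)=\Big(\frac{\sigma}{2|s|}\Big)^p\mathbf 1\{|s|\ge\sigma\},\qquad\vartheta=\int_\sigma^12s\,q(s)\,ds\asymp\psi_p(\sigma).$$
At time 1, action $1$ costs $\vartheta/2$ and yields $Y_2=S_2$. Action $-1$ is free. It yields $Y_2=-S_2$ with probability $q(S_2)$, and $Y_2=S_2$ otherwise. Assumption 3 holds with constants independent of $\sigma$.

*2) Certainty equivalent policy.* Let $Z_t=Y_t$. After the free action, symmetry shows that the sign of $Y_2=y$ is wrong with conditional probability $q(y)$. Hence Assumption 4 holds. The policy never pays for sensing.

*3) Sub-optimality.* A wrong sign costs an extra $2|S_2|$, for an expected loss of $\vartheta$. Therefore $\mathrm{Gap}\ge\vartheta/2$, and all three regimes of Theorem 3 are sharp.

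For $p>1$, the conditional mean $(1-2q(Y_2))Y_2$ selects the same actions, and its conditional $p$-th error moment is at most $(2\sigma)^p$. So the margin condition cannot be dropped from Theorem 4.

### D. Quantized observations

*1) System model.* Let $T=1$, $\mathcal A=\{0,1\}$, $c_1(s,0)=0$, and $c_1(s,1)=\chi(s)+\chi(s)^2/2$. Let $S_1$ be uniform on $[-1,1]$. For $\sigma=1/(2j+1)$ with $j\ge1$ an integer, let $Y_1$ be the multiple of $2\sigma$ nearest to $S_1$. Since $m_1(s)\ge|s|/2$ on $[-1,1]$, Assumption 5 holds with $M=2$.

*2) Certainty equivalent policy.* The conditional mean is $Y_1$, and its error is at most $\sigma$. Take $\pi_1(0)=1$.

*3) Sub-optimality.* The event $Y_1=0$ has probability $\sigma$. On it the policy pays $\sigma^2/6$ on average, while action $0$ is free. Thus $\mathrm{Gap}\ge\sigma^3/6$, and Theorem 4 is sharp.

On the same event, a fully informed controller pays at most $-\sigma/8$ on average. Every policy therefore loses at least $\sigma^2/8$ against full information. This is why Theorem 4 cannot be obtained from the fully observed lower bound alone.

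### E. Gaussian observations

*1) System model.* Let $T=1$, $S_1\sim\mathcal N(0,1)$, and $N_1\sim\mathcal N(0,\sigma^2)$. Let $\mathcal A=\{0,1\}$, $c_1(s,0)=0$, and $c_1(s,1)=\sin(s-1)$. Then $\Gamma_1(y,\lambda)=(\lambda-|\sin(y-1)|)_+$, and the hypotheses of Theorem 5 hold with constants independent of $\sigma$.

*2) Certainty equivalent policy.* With $Z_1=Y_1$, the policy takes action $0$ when $1<Y_1<1+\sigma^2/2$. This event has probability of order $\sigma^2$.

*3) Sub-optimality.* The conditional cost of action $1$ is
$$\exp\Big(-\frac{\sigma^2}{2(1+\sigma^2)}\Big)\sin\Big(\frac{Y_1}{1+\sigma^2}-1\Big).$$
On that event it is at most $-c\sigma^2$, for an absolute constant $c>0$. Hence $\mathrm{Gap}\asymp\sigma^4$, and Theorem 5 is sharp.

## IV. Proofs

### A. Proof of Theorems 1 and 2

On a Polish space, optimal couplings exist and $d_{\rm Was}$ is jointly convex under mixtures [18, Theorems 4.1 and 4.8]. An optimal coupling and Jensen's inequality give
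$$\Big|\int V_t\,d\nu-\int V_t\,d\nu'\Big|\le\omega_t\big(d_{\rm Was}(\nu,\nu')\big).\tag{4}$$
Averaging Assumption 2 over $s'\in\phi^{-1}(z)$ gives
$$\begin{aligned}|c_t(s,a)-\tilde c_t(z,a)|&\le F_t^c(d(\phi(s),z)),\\ d_{\rm Was}\big(P^\phi_t(\cdot\mid s,a),\tilde P_t(\cdot\mid z,a)\big)&\le F_t^P(d(\phi(s),z)).\end{aligned}\tag{5}$$
Averaging again over $s\in\phi^{-1}(z')$ and using (4) yields $|Q_t(z,a)-Q_t(z',a)|\le G_t(d(z,z'))$. So $\omega_t=G_t$ is admissible.

*Upper bound for $\mu^{\mathcal E}$.* This step uses the approximate information state estimates of [1]. Fix $(h_t,a)$ and let $z_t=\mathcal E_t(h_t)$.

The conditional laws of $Z_{t+1}$ and $\phi(S_{t+1})$ are within Wasserstein distance $\mathbb E[\eta_{t+1}(H_{t+1})\mid h_t,a]$. By (5), convexity, and Jensen's inequality, the latter law is within $F_t^P(\eta_t(h_t))$ of $\tilde P_t(\cdot\mid z_t,a)$. The triangle inequality, (4), and (5) now give
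$$\mathbb E[c_t(S_t,a)+V_{t+1}(Z_{t+1})\mid h_t,a]\le Q_t(z_t,a)+\varepsilon_t(h_t)+\omega_{t+1}(\delta_t(h_t,a)).$$
At $t=T$ the terms indexed by $T+1$ are absent. Taking $a=\pi_t(z_t)$ at every time and telescoping,
$$W_t^{\mu^{\mathcal E}}(h_t)\le V_t(z_t)+\gamma^+_t(h_t).$$

*Lower bound for any policy.* By (4) and (5), for all $s,a,z$,
$$c_\tau(s,a)+\mathbb E[V_{\tau+1}(\phi(S_{\tau+1}))\mid s,a]\ge V_\tau(z)-G_\tau(d(\phi(s),z)).$$
Use $z=z_t$ at time $\tau=t$, and the *true* abstract state $z=\phi(S_\tau)$ at later times. Telescoping and Jensen's inequality give
$$W_t^\mu(h_t)\ge V_t(z_t)-\gamma^-_t(h_t).$$
Subtracting proves Theorem 1.

In Theorem 2 we have $G_\tau(0)=0$, so Theorem 1 bounds the gap by (2). Sec. III-B attains this value. ∎

### B. The loss in one step

We work under Assumptions 1 and 3, fix $t$, and drop it from the notation. The function $V$ is $L$-Lipschitz. The function
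$$u(x)=\tfrac K2|x|^2-V(x)=\sup_a\big\{\tfrac K2|x|^2-Q(x,a)\big\}$$
is convex, being a supremum of convex functions. In particular, $D_vu\ge0$.

**Lemma 1.** *For all $z,v\in\mathbb R^n$,*
$$\Delta(z+v,\pi(z))\le\min\{D_vu(z),\,2L|v|\}.\tag{6}$$
*If $S$ has a density satisfying (3), then*
$$\mathbb E\,D_vu(S)\le(K+LB)|v|^2.\tag{7}$$

*Proof.* Let $a=\pi(z)$. Since $\nabla Q(\cdot,a)$ is $K$-Lipschitz,
$$Q(z+v,a)\le K|v|^2+2Q(z,a)-Q(z-v,a)\le K|v|^2+2V(z)-V(z-v).$$
Subtracting $V(z+v)$ gives the first bound in (6). The second follows from $Q(z+v,a)\le V(z)+L|v|\le V(z+v)+2L|v|$.

If $S$ has density $\rho$, a change of variables gives
$$\mathbb E\,D_vV(S)=\int[V(x+v)-V(x)]\,[\rho(x)-\rho(x+v)]\,dx.$$
This is at most $LB|v|^2$ in absolute value. Since $D_vu=K|v|^2-D_vV$, (7) follows. ∎

The vector $v$ in (7) is deterministic. The next lemma allows an error that depends on the state.

**Lemma 2.** *If $S$ has a density satisfying (3) and $\mathbb E[|S-Z|^p\mid Z]\le\sigma^p$, then $\mathbb E\,\Delta(S,\pi(Z))\le\beta$.*

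*Proof.* Let $U_R(z)=\sup_{|v|\le R}D_vu(z)$ and $R'=2\sqrt n\,R$. We first show that
$$U_R(z)\le\frac2{\sqrt n}\sum_{i=1}^nD_{R'e_i}u(x)\quad\text{whenever }|z-x|\le R.\tag{8}$$
Subtract from $u$ a supporting affine function at $x$. The result $\bar u$ is convex and non-negative, vanishes at $x$, and has the same second differences as $u$.

If $|y|\le2R$, then $\sum_i|y_i|\le R'$ and $|y_i|/R'\le n^{-1/2}$. Convexity gives
$$\bar u(x+y)\le\sum_i\frac{|y_i|}{R'}\,\bar u\big(x+\mathrm{sgn}(y_i)R'e_i\big)\le\frac1{\sqrt n}\sum_iD_{R'e_i}u(x).$$
Since $D_vu(z)\le\bar u(z+v)+\bar u(z-v)$, this proves (8).

Markov's inequality gives $\mathbb P(|S-Z|\le2\sigma\mid Z)\ge\frac12$. For $R\ge2\sigma$, apply (8) with $x=S$ and then (7):
$$\mathbb E\,U_R(Z)\le2\,\mathbb E\big[U_R(Z)\mathbf 1\{|S-Z|\le2\sigma\}\big]\le16\,n^{3/2}(K+LB)R^2.\tag{9}$$

Let $j=\lceil\log_2(1/\sigma)\rceil$. Define the events $E_0=\{|S-Z|\le2\sigma\}$ and
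$$E_k=\{2^k\sigma<|S-Z|\le2^{k+1}\sigma\},\qquad 1\le k<j.$$
For each $k\ge0$ we have $\mathbb P(E_k\mid Z)\le2^{-kp}$. By (6) and (9),
$$\mathbb E[\Delta(S,\pi(Z))\mathbf 1_{E_k}]\le2^{-kp}\,\mathbb E\,U_{2^{k+1}\sigma}(Z)\le64\,n^{3/2}(K+LB)\,\sigma^22^{(2-p)k}.$$
Outside these events, $|S-Z|>1$, so (6) bounds the loss by $2L|S-Z|^p$. This contributes at most $2L\sigma^p$. Adding the contributions gives $\beta$. ∎

### C. Proof of Theorem 3

Telescoping the dynamic program gives, for every policy,
$$W_t^\mu(h_t)=\mathbb E[V_t(S_t)\mid h_t]+\mathbb E^\mu\Big[\sum_{\tau=t}^T\Delta_\tau(S_\tau,A_\tau)\,\Big|\,h_t\Big].\tag{10}$$
Given $(h_{\tau-1},a_{\tau-1})$, the law of $S_\tau$ is a mixture of transition laws, so its density satisfies (3). Assumption 4 and the tower property supply the moment condition of Lemma 2. Hence
$$\mathbb E[\Delta_\tau(S_\tau,\pi_\tau(Z_\tau))\mid h_{\tau-1},a_{\tau-1}]\le\beta,$$
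and the same holds without conditioning when $\tau=1$. By (10), $J(\mu^{\mathcal E})\le\mathbb EV_1(S_1)+T\beta$, while $J(\mu)\ge\mathbb EV_1(S_1)$ for every $\mu$. This proves the first claim.

Now let $p\ge2$ and $z_t=\mathcal E_t(h_t)$. Taylor's theorem gives, for every $a$,
$$\big|\mathbb E[Q_t(S_t,a)\mid h_t]-Q_t(z_t,a)\big|\le Lb+\tfrac K2\sigma^2.$$
By (10), the difference $W_t^\mu(h_t)-\mathbb E[Q_t(S_t,\mu_t(h_t))\mid h_t]$ is non-negative for every policy. For $\mu^{\mathcal E}$ it is at most $(T-t)\beta$. Therefore
$$W_t^{\mu^{\mathcal E}}(h_t)-W^\mu_t(h_t)\le\Lambda_t-\Delta_t(z_t,\mu_t(h_t)),\tag{11}$$
which implies the second claim. ∎

### D. Proof of Theorem 4

Fix a policy $\mu$. Let $\mu^{(t)}$ follow $\mu$ through time $t$ and $\mu^{\mathcal E}$ afterwards. Telescoping $J(\mu^{(t-1)})-J(\mu^{(t)})$ gives
$$J(\mu^{\mathcal E})-J(\mu)=\sum_{t=1}^T\mathbb E^\mu\big[W_t^{\mu^{\mathcal E}}(H_t)-W_t^{\mu^{(t)}}(H_t)\big].$$
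The quantity in brackets is zero when $\mu_t(H_t)=\pi_t(Z_t)$. Otherwise, (11) bounds it by $\Lambda_t-m_t(Z_t)$. So the $t$-th term is at most $\Lambda_t\,\mathbb P^\mu(m_t(Z_t)\le\Lambda_t)$.

The function $m_t$ is the difference between the second smallest and the smallest of finitely many $L$-Lipschitz functions. It is therefore $2L$-Lipschitz. Since $\mathbb P(|S_t-Z_t|\le2\sigma\mid H_t)\ge\frac12$,
$$\mathbb P^\mu(m_t(Z_t)\le\Lambda_t)\le2\,\mathbb P^\mu\big(m_t(S_t)\le\Lambda_t+4L\sigma\big)\le2M(\Lambda_t+4L\sigma).$$
Summing over $t$ completes the proof. ∎

### E. Proof of Theorem 5

Below, $C$ denotes constants depending only on $n,T,L,K,B,C_0$. Since $\sigma\le\frac12$, the noise satisfies
$$\mathbb Ee^{|N_t|}\le3,\qquad\mathbb E\big[|N_t|^je^{|N_t|}\big]\le C\sigma^j\quad(1\le j\le5).\tag{12}$$
We begin with an estimate that controls the bias of $Y_t$, including where its density is small.

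**Lemma 3.** *Let $\rho,w$ be as in Assumption 6(b), and let $N$ have mean zero and satisfy (12). Define $q(y)=\mathbb E\rho(y-N)$ and*
$$\zeta(y)=\big|\mathbb E[N\rho(y-N)]\big|+\mathbb E\big[|N|^2\rho(y-N)\big]+\sigma^2q(y).$$
*Then, pointwise, $q\le3C_0w$ and $\zeta\le C\sigma^2w^{1/3}q^{2/3}+C\sigma^4w$.*

*Proof.* We have $w(y+v)\le e^{|v|}w(y)$, which gives the first claim.

Fix $y$, and write $w=w(y)$, $q=q(y)$, $\xi=\rho(y)^{1/3}$, and $U=\rho(y-N)^{1/3}$. The gradient bound in Assumption 6(b) gives
$$|U-\xi|\le X:=(C_0w)^{1/3}|N|e^{|N|/3}.$$
Hence $|U^3-\xi^3|\le6(X\xi^2+X^3)$. Using $\mathbb EN=0$ and (12),
$$|\mathbb E[NU^3]|=|\mathbb E[N(U^3-\xi^3)]|\le C\sigma^2w^{1/3}\xi^2+C\sigma^4w.$$
The same bound holds for $\mathbb E[|N|^2U^3]$, because $U^3\le4(\xi^3+X^3)$ and $\xi\le(C_0w)^{1/3}$.

Minkowski's inequality in $L^3$ gives $\xi\le q^{1/3}+C\sigma w^{1/3}$, so $\xi^2\le2q^{2/3}+C\sigma^2w^{2/3}$. Finally, the first claim gives $q\le Cw^{1/3}q^{2/3}$. Combining these bounds proves the lemma. ∎

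*Step 1: the effect of an action on future losses.* The policy $\mu^{\mathcal E}$ acts as the randomized state feedback $s\mapsto\pi_t(s+N_t)$. Its cost-to-go functions satisfy $\hat V_{T+1}=0$ and
$$\hat Q_t(s,a)=c_t(s,a)+\int\hat V_{t+1}(y)\rho_t(y\mid s,a)\,dy,\qquad\hat V_t(s)=\mathbb E\,\hat Q_t(s,\pi_t(s+N_t)).$$
Put $R_t=\hat Q_t-Q_t$ and $g_t(s)=\mathbb E\,\Delta_t(s,\pi_t(s+N_t))$. Then $R_T=0$ and
$$\hat V_t(s)-V_t(s)=g_t(s)+\mathbb E\,R_t(s,\pi_t(s+N_t)),$$
$$R_t(s,a)=\int(\hat V_{t+1}-V_{t+1})(y)\,\rho_t(y\mid s,a)\,dy.$$

Condition (3) is invariant under translation. Applying Lemma 1 for each fixed value of $N_t$ therefore gives
$$\int g_t\,\rho\le(K+LB)\,\mathbb E|N_t|^2$$
for every density $\rho$ satisfying (3). By backward induction, $0\le R_t\le C\sigma^2$.

The density $w/\int w$ satisfies (3) with $1$ in place of $B$, because $|\nabla w|=w$ almost everywhere. Thus $\int(\hat V_{t+1}-V_{t+1})\,w\le C\sigma^2$, and the integrand is non-negative. Assumption 6(b) now gives
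$$|R_t(s,a)-R_t(s,a')|\le C\sigma^2d_{\mathcal A}(a,a').\tag{13}$$

*Step 2: comparison with an arbitrary policy.* Under any policy $\mu$, the noise $N_t$ is independent of $S_t$. Hence $\mathbb E^\mu\hat V_t(S_t)=\mathbb E^\mu\hat Q_t(S_t,\pi_t(Y_t))$, and telescoping gives
$$J(\mu^{\mathcal E})-J(\mu)=\sum_{t=1}^T\mathbb E^\mu\big[\hat Q_t(S_t,\pi_t(Y_t))-\hat Q_t(S_t,A_t)\big].\tag{14}$$
Fix $t$ and condition on $(S_{t-1},H_{t-1},A_{t-1})$, with no conditioning if $t=1$. Then $S_t$ has a density $\rho$ with envelope $w$ as in Assumption 6(b), and $A_t=a(Y_t)$ for a measurable function $a$. The conditional expectation of the $t$-th bracket is $\int I(y)\,dy$, where
$$I(y)=\mathbb E\Big[\rho(y-N_t)\big\{\hat Q_t(y-N_t,\pi_t(y))-\hat Q_t(y-N_t,a(y))\big\}\Big].$$

Expand $Q_t(\cdot,\pi_t(y))-Q_t(\cdot,a(y))$ to first order at $y$. Its value there is $-\Delta_t(y,a(y))$, and Assumption 6(a) bounds its gradient and the remainder. Together with (13), this gives
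$$I(y)\le-q(y)\,\Delta_t(y,a(y))+C\,d_{\mathcal A}(a(y),\pi_t(y))\,\zeta(y).$$
By Lemma 3 and $d_{\mathcal A}\le1$,
$$I(y)\le q(y)\,\Gamma_t\Big(y,\;C\sigma^2\big(w(y)/q(y)\big)^{1/3}\Big)+C\sigma^4w(y),$$
where the first term is read as zero if $q(y)=0$.

*Step 3: integration.* If $q(y)>0$, there is an integer $k\ge0$ with
$$8^{-k-1}<\frac{q(y)}{3C_0w(y)}\le8^{-k}.$$
Since $\Gamma_t$ is non-negative and non-decreasing in $\lambda$, it follows that
$$I(y)\le Cw(y)\Big[\sigma^4+\sum_{k\ge0}8^{-k}\,\Gamma_t(y,C2^k\sigma^2)\Big].$$
Now use $w(y)\le e^{|x_{t-1}(S_{t-1})|}e^{-|y|}$ and Assumption 6(d):
$$\int I(y)\,dy\le Ce^{|x_{t-1}(S_{t-1})|}\,\sigma^4\Big[1+\sum_{k\ge0}8^{-k}4^k\Big].$$
The series converges. By Assumption 6(c), each term of (14) is at most $C\sigma^4$, uniformly in $\mu$. ∎

### F. Proof of Proposition 1

*Regularity.* Since $V_{t+1}$ is bounded, the function $x\mapsto\mathbb EV_{t+1}(x+\Xi_t)$ has bounded derivatives of all orders. Thus $Q_t$ has bounded derivatives in $(s,a)$ up to order three. This gives the first part of Assumption 3 and Assumption 6(a). Continuity of $Q_t$ and compactness of $\mathcal A$ give Assumption 1.

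A Gaussian density $\varphi$ has an integrable gradient, which gives (3). For $t\ge1$ take $x_t(s)=f_t(s,0)$. The difference $f_t(s,a)-x_t(s)$ is bounded, and $f_t$ is Lipschitz in $a$. Each of $\varphi$, $|\nabla\varphi|$, and $|\nabla\varphi^{1/3}|^3$ is $O(e^{-|y|})$. These facts give Assumption 6(b).

Whatever actions are taken, $|S_t|$ and $|x_t(S_t)|$ are at most a constant times $1+\sum_{\tau<t}|\Xi_\tau|$. This gives Assumption 6(c).

*Assumption 6(d).* Fix $t$ and $\theta_{t+1},\dots,\theta_T$. Then $Q_t(y,a)=Q^0(y,a)+\theta_t^\top a$, where $Q^0$ does not depend on $\theta_1,\dots,\theta_t$. Define the finite concave functions
$$v_y(\theta_t)=\min_a\{Q^0(y,a)+\theta_t^\top a\},\qquad\Phi(\theta_t)=\int v_y(\theta_t)e^{-|y|}\,dy.$$
For any vector $h$ and action $a$,
$$v_y(\theta_t-h)\le v_y(\theta_t)+\Delta_t(y,a)-h^\top a,\qquad v_y(\theta_t+h)\le v_y(\theta_t)+h^\top\pi_t(y).$$
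Adding these gives
$$h^\top(a-\pi_t(y))-\Delta_t(y,a)\le-D_hv_y(\theta_t).$$
The right side is non-negative and even in $h$. Taking $h=\pm\lambda e_i$ and integrating,
$$\int\Gamma_t(y,\lambda)e^{-|y|}\,dy\le-\sum_{i=1}^{n_a}D_{\lambda e_i}\Phi(\theta_t).\tag{15}$$

Alexandrov's theorem states that a finite concave function has a second-order Taylor expansion at almost every point [19, Sec. 6.4]. So, for almost every $\theta_t$, the right side of (15) is $O(\lambda^2)$ as $\lambda\to0$. For $\lambda$ bounded away from zero, the bound $\Gamma_t\le\lambda$ suffices.

The set of $\theta$ for which the right side of (15) fails to be $O(\lambda^2)$ is Borel, since $\Phi$ is jointly continuous in $(\theta_t,\dots,\theta_T)$. By Fubini's theorem it is null. A union over $t$ proves Assumption 6(d) for almost every $\theta$.

*Assumption 5.* Let $\mathcal A$ be finite, and let $d_0>0$ be the smallest distance between distinct actions. Then $\Gamma_t(y,\lambda)\ge(\lambda d_0-m_t(y))_+$, so
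$$x\,\mathbf 1\{m_t(y)\le x\}\le\Gamma_t(y,2x/d_0).$$
By Assumption 6(b)–(c), the density of $S_t$ under any policy is at most $C_0^2e^{-|y|}$. Assumption 6(d) then gives Assumption 5 with $M=4C_0^3/d_0^2$. ∎

## V. Conclusion

Under the assumptions of [1], with moduli that vanish at zero, the worst-case loss of certainty equivalence is exactly (2). Smoothness and process noise improve the order from one to two. A margin condition improves it to three for the conditional mean with finitely many actions, and to four for additive zero-mean noise. Each of these orders is sharp.

The higher-order results concern Euclidean state spaces without abstraction, and the third- and fourth-order bounds concern the expected total cost. We have not determined the exact first-order worst case for moduli that do not vanish at zero, or the best dependence of the higher-order constants on the horizon and dimension.
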